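# THE PRICE OF ε-UNIFORMITY IN FIXED-BUDGET REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed-budget guarantee is $\varepsilon$-uniform if it bounds the probability of returning a policy more than $\varepsilon$ from optimal for all $\varepsilon$ at once. Kim, Kim and Jun (2026) gave such a guarantee for tabular episodic MDPs in terms of a gap-visitation complexity $\Gamma(\varepsilon)$. We determine how far guarantees of this form can be improved. Consider $S\ge7$ states, $A\ge2$ actions and horizon $H\ge4\log_AS+16$. We compare error exponents with $1/(H^2\Gamma(\varepsilon))$, allowing an $o(\varepsilon^{-2})$ term in the denominator. The smallest worst-case loss of an $\varepsilon$-uniform algorithm is a factor $\Theta(SH\log A)$, whereas an algorithm that is told $\varepsilon$ need only lose $O(\log(SAH))$. The lower bound uses an exponentially wide range of accuracies, and we show that it has to. We also settle the constant-confidence regime up to logarithms and a lower-order term. There, with $C$ the largest controllability, the factor $H^5C^2$ in front of the largest per-step complexity can be reduced to $H^4C$ and no further. One algorithm attains all the upper bounds.

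## 1 INTRODUCTION

In fixed-budget pure exploration, a learner interacts with an unknown environment for $B$ episodes and then recommends a policy. Since it certifies nothing, it needs no target accuracy, and one can ask for a guarantee at every accuracy $\varepsilon$ simultaneously. In bandits this is cheap. Sequential Halving (Karnin et al., 2013) never sees $\varepsilon$, yet it attains the gap-dependent rate for every $\varepsilon$ up to logarithms of the number of arms (Zhao et al., 2023).

Kim et al. (2026) brought this kind of guarantee to episodic MDPs. Let $\Gamma_h(\varepsilon)$ be the gap-visitation complexity of step $h$ and $C_h$ its controllability, both defined in Section 2. Their algorithm BREA has stated sample complexity

$$\tilde O\Big(H^5\max_hC_h^2\,\Gamma_h(\varepsilon)+\frac{\mathrm{poly}(S,A,H)}{\varepsilon}\Big)\log\frac1\delta ,\tag{1}$$

where $\tilde O$ also hides logarithms of the budget. They give no lower bound. They attribute the maximum over steps, in place of a sum, to the fixed budget itself, and they suggest that variance-dependent concentration may improve a factor $H^2$.

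We show that a fixed budget costs only a logarithm, while uniformity in $\varepsilon$ costs a factor linear in both the number of states and the horizon.

**Contributions.** Write $\Gamma=\sum_h\Gamma_h$ and $C=\max_hC_h$.

- For $S\ge7$ and $H\ge4\log_AS+16$, every $\varepsilon$-uniform algorithm has error exponent $O(1/(SH\log A\cdot H^2\Gamma(\varepsilon)))$ on some MDP with $C\le7$, at some accuracy $\varepsilon$ (Theorem 3.1).
- For small $\varepsilon$ and $H\ge8$, constant confidence requires $\Omega(H^4C\max_h\Gamma_h(\varepsilon))$ episodes in the worst case, even if $\varepsilon$ is known (Theorem 3.2).
- We give an algorithm, **CRH** (Capped Reachability Halving), for all tabular MDPs. Apart from a term $\tilde O(\mathrm{poly}(S,A,H)/\varepsilon)$, it matches the first bound up to a universal constant and the second up to logarithms. If it is told $\varepsilon$, the factor $SH\log A$ drops to $\log(SAH)$ (Theorem 4.3).

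Optimality always refers to the best multiple of the complexity that can be guaranteed on all MDPs. We do not claim optimality on each individual MDP. Appendix A discusses earlier work and the ideas we borrow.

## 2 PRELIMINARIES

**Episodic MDPs.** An MDP has $S$ states, $A\ge2$ actions and horizon $H$. Its initial distribution, step-dependent transitions and reward distributions on $[0,1]$ are unknown. Put $d=SAH$. A *node* is $z=(s,h)$, and a *pair* is $x=(z,a)$.

Let $w^\pi(\cdot)$ be the probability that policy $\pi$ visits a node or pair. The *reachability* is $W(x)=W(z)=\max_\pi w^\pi(z)$. The gaps are

$$\Delta(z,a)=V^*(z)-Q^*(z,a),\qquad \bar\Delta(z,a)=\Delta(z,a)\vee\min_{a'\ne a}\Delta(z,a').$$

**Fixed-budget algorithms.** After at most $B$ episodes, an algorithm returns a possibly randomized Markov policy $\hat\pi$. Writing $V_0^\pi$ for the expected return of $\pi$, its simple regret is

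$$\mathrm{Reg}(\hat\pi)=V_0^*-V_0^{\hat\pi}=\sum_xw^{\hat\pi}(x)\Delta(x).$$

**Instance-dependent quantities.** The quantities in (1) are

$$\Gamma_h(\varepsilon)=\sum_{x\text{ at step }h}\frac{W(x)}{(W(x)\bar\Delta(x)\vee\varepsilon)^2},\qquad C_h=\max_\pi\sum_{z\text{ at step }h,\ W(z)>0}\frac{w^\pi(z)}{W(z)}.$$

Let $C_\Sigma=\sum_hC_h$, so that $H\le C_\Sigma\le HC\le HS$. A subscript $M$ indicates the MDP. The letter $c$ denotes positive universal constants.

**Overhead.** Fix $S,A,H$. An algorithm has *overhead at most $\kappa$* if there is a function $b(\varepsilon)\ge0$, with $b(\varepsilon)=o(\varepsilon^{-2})$ as $\varepsilon\to0$, such that for every MDP $M$ and every $\varepsilon\in(0,H]$,

$$\liminf_{B\to\infty}\frac1B\log\frac1{\mathbb P_M(\mathrm{Reg}(\hat\pi)>\varepsilon)}\ \ge\ \frac1{\kappa H^2\Gamma_M(\varepsilon)+b(\varepsilon)}.\tag{2}$$

The function $b$ may depend on $S,A,H$ in any way. The factor $H^2$ is the squared range of a return.

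## 3 LOWER BOUNDS

### 3.1 UNIFORMITY IN THE ACCURACY

Our first construction contains $J$ bandit problems with very different reachabilities. An optimal policy visits each of them only occasionally. Each can be reached $J$ times more often through a suboptimal shortcut, but an episode has room for only one shortcut.

At accuracy $\varepsilon_j$, problem $j$ accounts for most of $\Gamma(\varepsilon_j)$. A learner who knows $\varepsilon_j$ can therefore concentrate on one shortcut. A learner who must serve all $J$ accuracies has to divide its budget.

**Theorem 3.1.** *Let $S\ge7$, $A\ge2$ and $H\ge4\log_AS+16$. Take an integer $1\le J\le SH/40$ and any $\varepsilon_1\in(0,d^{-4}]$, and put $\varepsilon_j=\varepsilon_1(8AJ)^{-2(j-1)}$ for $j\le J$. There is a finite family of MDPs with $C\le7$ and the following property. For every algorithm and every budget $B$, some member $M$ and some $j\le J$ satisfy*

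$$\mathbb P_M(\mathrm{Reg}(\hat\pi)>\varepsilon_j)\ \ge\ \frac14\exp\Big(-\frac{cB}{J\log A\cdot H^2\,\Gamma_M(\varepsilon_j)}\Big).$$

*Moreover, all the numbers $\varepsilon_j^2\Gamma_M(\varepsilon_j)$ exceed a positive quantity that does not depend on $\varepsilon_1$.*

**Remark 1.** Take $A=S$, $H=20$ and $J=\lfloor S/2\rfloor$. Then $H^5C^2$ is bounded by a constant, but the loss is of order $S\log S$. Hence the logarithms hidden in (1) cannot be replaced by logarithms of $S,A,H$ alone.

### 3.2 HORIZON AND CONTROLLABILITY

**Theorem 3.2.** *Let $H\ge8$, $A\ge2$ and $0<\varepsilon\le d^{-4}$, and let $1\le k\le S-3$ be an integer. There is a finite family of MDPs with*

$$C\le k+3,\qquad \max_h\Gamma_h(\varepsilon)\le\frac3{H^2\varepsilon^2},$$

*such that every algorithm with budget $B\le10^{-6}kH^2/\varepsilon^2$ has $\mathbb P_M(\mathrm{Reg}(\hat\pi)>\varepsilon)\ge1/7$ on some member $M$. This includes algorithms that know $\varepsilon$.*

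On this family, the required budget is $\Omega(H^4C\max_h\Gamma_h(\varepsilon))$, and hence also $\Omega(H^2C_\Sigma\Gamma(\varepsilon))$. Both theorems are proved in Appendix B.

## 4 THE CRH ALGORITHM

CRH first estimates the reachabilities. It then eliminates actions at all steps together, weighting each action by its reachability and halving the total weight in each phase.

### 4.1 REACHABILITY ESTIMATION

We treat the initial distribution as the kernel of a dummy pair at step $0$, and we allow models to move to an extra absorbing state $\bot$. For two models, define the pseudometric

$$\mathrm{dist}(P,P')=\max_\pi\big\|\sqrt{P^\pi}-\sqrt{P'^\pi}\big\|_2 .$$

Here $P^\pi$ is the law of the state-action trajectory, and $\pi$ ranges over deterministic Markov policies. Hats on visitation probabilities refer to the estimated model $\hat P$.

**Algorithm 1** (model estimation)

1. For each $j\ge1$ with $\ell_j:=\lfloor B/(4dj^2)\rfloor\ge1$, put $\beta_j=4^{-j}/(25d^2)$ and build a model $\hat P^j$. For $h=0,\dots,H-1$ and each pair $x$ at step $h$:
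   - Run $\ell_j$ new episodes of a policy $\pi_x$ that maximizes the probability of $x$ under the kernels of $\hat P^j$ built so far. Let $N_x$ count their visits to $x$.
   - If $N_x\ge\beta_j\ell_j$, let $\hat P^j_x$ be the empirical next-state law of these visits. Otherwise *drop* $x$, that is, send it to $\bot$.
2. Return $\hat P=\hat P^j$ for the largest $j$ such that $\mathrm{dist}(\hat P^j,\hat P^i)\le2^{1-i}$ for all $i<j$.

**Theorem 4.1.** *Algorithm 1 uses at most $B/2$ episodes. For all $\zeta,\delta\in(0,1)$, if $B\ge cd^5\zeta^{-1}\log^2(2/\zeta)\log(d/\delta)$, then $\mathrm{dist}(P,\hat P)^2\le\zeta$ with probability at least $1-\delta$.*

The proof is in Appendix C.

### 4.2 GAP ESTIMATION

The algorithm maintains a nonempty set $\mathcal A(z)$ of *active* actions at each node. A node is *open* if $|\mathcal A(z)|\ge2$. Let $X$ be the set of active pairs at open nodes. Let $Q^{\mathcal A},V^{\mathcal A},V_0^{\mathcal A}$ be the optimal values when only active actions are allowed. For a *cap* $\theta>0$, define

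$$u_\theta=\hat W\wedge\theta,\qquad \sigma_\theta=\sqrt{\hat W\,u_\theta},\qquad U(\mathcal A,\theta)=\sum_zu_\theta(z)\,(|\mathcal A(z)|-1).$$

A *segment* starts at a pair $x\in X$ and follows the unique active actions until it arrives at an open node or the episode ends. We record its total reward and its endpoint.

A *probe* $\rho=(\pi,h)$ is a deterministic Markov policy $\pi$ that uses only active actions from step $h$ onward. It may use eliminated actions earlier. Every visit to $X$ at a step $\ge h$ yields a segment. The probability of obtaining a segment from $x$ is therefore

$$v^\rho(x)=w^\pi(x)\,\mathbf 1\{x\text{ is at a step}\ge h\}.$$

We extend $v$ and $\hat v$ linearly to distributions over probes.

**Algorithm 2** (ESTIMATE$(\mathcal A,\theta)$, with $n$ episodes)

1. Let $X_+=\{x\in X:\hat W(x)>0\}$. Choose a distribution $\lambda$ over probes that maximizes $\sum_{x\in X_+}u_\theta(x)\log\hat v^\lambda(x)$.
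2. For each $x\in X_+$, pick a probe with $\hat v^\rho(x)=\hat W(x)$. Let $\mu$ be the equal mixture of $\lambda$ and the uniform distribution on this list of probes. Run $n$ independent probes from $\mu$. If $X_+$ is empty, $\mu$ is arbitrary.
3. Put $n(x)=\lceil n\hat v^\mu(x)/4\rceil$. Let $\tilde r(x)$ and $\tilde\Phi_x$ be the mean reward and empirical endpoint law of the first $n(x)$ segments from $x$. If there are too few, or $n(x)=0$, use reward $0$ and immediate termination.
4. By backward induction, with terminal value $0$, compute $\tilde Q(x)=\tilde r(x)+\tilde\Phi_x\tilde V$ and $\tilde V(z)=\max_{a\in\mathcal A(z)}\tilde Q(z,a)$.
5. Return the gaps $\tilde\Delta=\tilde V-\tilde Q$ and one deterministic greedy policy $\tilde\pi$.

**Theorem 4.2.** *Fix $\hat P,\mathcal A,\theta$. Suppose that $\mathrm{dist}(P,\hat P)^2\le\zeta$ and $0<L\le n\zeta$. Put*

$$\eta=66H\sqrt{\frac{U(\mathcal A,\theta)\,(L+C_\Sigma\log d)}n},\qquad \nu=600d^6\zeta .$$

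*With probability at least $1-5d^2e^{-L}$, the following statements hold.*

1. *For all $x\in X$ and $\theta'\ge\theta$, we have $\sigma_{\theta'}(x)\,|\tilde Q(x)-Q^{\mathcal A}(x)|\le\eta\sqrt{\theta'/\theta}+\nu$.*
2. *If $\theta=1$, then $V_0^{\tilde\pi}\ge V_0^{\mathcal A}-\eta-\nu$.*

The proof is in Appendix D.

### 4.3 OVERVIEW OF THE CRH ALGORITHM

CRH accepts an interval $[\varepsilon_-,\varepsilon_+]\subset(0,H]$ of accuracies. A known accuracy corresponds to $\varepsilon_-=\varepsilon_+$. When nothing is known, the default is $[1/B,H]$. We call $\sigma_\theta(x)\tilde\Delta(x)$ the *$\theta$-score* of $x\in X$.

**Algorithm 3** (CRH)

1. Put
$$K_1=\lceil\log_2d\rceil,\qquad K_2=1+\min\{SH\lceil\log_2A\rceil,\ \lceil2\log_2(\varepsilon_+/\varepsilon_-)\rceil\},$$
and $n=\lfloor B/(2K_1+2K_2)\rfloor$. If $B<4d$, return any policy. Otherwise run Algorithm 1, activate all actions, and set $\theta=\varepsilon_+/d$.
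2. *Capped phases.* Repeat $K_1$ times:
   - Run ESTIMATE$(\mathcal A,\theta)$. For $\theta'\ge\theta$, let $\mathcal A^{\theta'}$ result from deleting every pair of $\theta'$-score at least $\varepsilon_+$.
   - Take the smallest $\theta'\ge\theta$ with $U(\mathcal A^{\theta'},\theta')/\theta'\le U(\mathcal A,\theta)/(2\theta)$. Replace $(\mathcal A,\theta)$ by $(\mathcal A^{\theta'},\theta')$.
3. *Uncapped phases.* Repeat $K_2$ times:
   - Run ESTIMATE$(\mathcal A,1)$.
   - Delete pairs not chosen by $\tilde\pi$, in decreasing order of $1$-score, until $U(\mathcal A,1)$ is at most half its value at the start of the phase.
4. Return the last greedy policy.

The smallest $\theta'$ in step 2 exists because $U(\mathcal A^{\theta'},\theta')/\theta'$ is nonincreasing, right-continuous and tends to zero.

**Theorem 4.3.** *Let*

$$\Lambda=\min\{SH\log A,\ \log(SAH\,\varepsilon_+/\varepsilon_-)\}.$$

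*CRH uses at most $B$ episodes. For every MDP, every $\varepsilon\in[\varepsilon_-,\varepsilon_+]$ and every $\delta\in(0,1/2]$, it satisfies $\mathbb P(\mathrm{Reg}(\hat\pi)>\varepsilon)\le\delta$ whenever*

$$B\ \ge\ c\,\Lambda H^2\,\Gamma(\varepsilon)\Big(\log\frac1\delta+C_\Sigma\log d\Big)+\frac{d^c}{\varepsilon}\log^2\frac d\varepsilon\,\log\frac1\delta .\tag{3}$$

Condition (3) forces $\varepsilon\ge1/B$. With the default interval, the theorem therefore applies to every $\varepsilon\in(0,H]$.

**Corollary 2.** *Let $S\ge7$, $A\ge2$ and $H\ge4\log_AS+16$.*

1. *Among algorithms that are not told $\varepsilon$, the optimal overhead is $\Theta(SH\log A)$.*
2. *Among algorithms that are told $\varepsilon$, it is $\Omega(\log A)$ and $O(\log(SAH))$.*

Both results are proved in Appendix E.

**Remark 3.** With the default interval, $\Lambda=O(\log(dB))$. Up to logarithms, the leading term of (3) is then at most

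$$\big(H^4C+H^3\log(1/\delta)\big)\max_h\Gamma_h(\varepsilon).$$

In the same parameters, (1) gives $H^5C^2\log(1/\delta)\max_h\Gamma_h(\varepsilon)$. Thus one power of $H$ and one power of $C$ can be saved, and controllability disappears from the coefficient of $\log(1/\delta)$. Theorem 3.2 rules out any further polynomial saving at constant confidence, including through variance-dependent concentration. On a particular MDP where $C_h$ and $\Gamma_h$ peak at different steps, (1) can still be smaller at moderate $\delta$.

**Remark 4.** Suppose that a guarantee is wanted only on an interval with ratio $R=\varepsilon_+/\varepsilon_-\ge16$ and $\varepsilon_+\le d^{-4}$. Under its assumptions on $S,A,H$, Theorem 3.1 applies with $\varepsilon_1=\varepsilon_+$ and

$$J=\min\Big\{\Big\lfloor\frac{SH}{40}\Big\rfloor,\ 1\vee\Big\lfloor\frac{\log R}{2\log(8A\log R)}\Big\rfloor\Big\}.$$

It gives a loss of $\Omega(\min\{SH\log A,\log R/\log\log R\})$. Theorem 4.3 gives $O(\min\{SH\log A,\log(dR)\})$. In particular, a loss linear in $SH$ requires an exponentially wide range of accuracies.

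## 5 CONCLUSION

Measured against gap-visitation complexity, and under the size conditions of Corollary 2, uniformity in $\varepsilon$ costs $\Theta(SH\log A)$ in the error exponent. A fixed budget alone costs $O(\log(SAH))$. At constant confidence, the optimal factor in front of $\max_h\Gamma_h$ is $H^4C$ up to logarithms.

We leave open the exact overhead for known $\varepsilon$ and the $\log\log R$ gap in Remark 4. We have not optimized the polynomial in the lower-order term, and we make no claim about running time.

## A RELATED WORK

**Instance-dependent exploration in MDPs.** The closest work is Kim et al. (2026), from which we take the problem and the notion of controllability. Our proofs do not use their theorems. Gap-visitation complexity is due to Wagenmaker et al. (2022). Their PAC bound, like the known-$\varepsilon$ bound of Kim et al., multiplies $\log(1/\delta)$ by an extra term that counts near-optimal actions. No such term appears in (3), although CRH does not certify its output. Wagenmaker and Jamieson (2022) and Al-Marjani et al. (2023) study complexities based on policy gaps. Hu et al. (2026) study error exponents in ergodic discounted MDPs.

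**The cost of a fixed budget.** Carpentier and Locatelli (2016) proved that a factor $\log A$ is necessary in bandits. Degenne (2023) generalized their argument and found a loss linear in the number of arms for a different task, deciding whether all means exceed a threshold. Goldberger (2026) shows that the static oracle rate cannot be attained uniformly with three or more arms. On the positive side, Balagopalan et al. (2026) convert fixed-confidence algorithms to fixed-budget ones at a cost logarithmic in the budget. Li et al. (2026) give an $\varepsilon$-uniform guarantee for depth-two game trees with a loss logarithmic in the tree size. None of these works separates known from unknown accuracy in MDPs.

**Ideas used in the lower bounds.** The waiting state, tree and absorbing states follow Domingues et al. (2021). Wagenmaker et al. (2022) observed that a suboptimal action can be the fast route to a relevant state. Within each bandit we use the alternatives of Carpentier and Locatelli. Theorem 3.2 uses Assouad's method.

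**Ideas used in the algorithm.** The elimination scheme descends from Sequential Halving, from the multi-bandit algorithm of Bubeck et al. (2013), and from the halving of a design value in Katz-Samuels et al. (2020). Layerwise estimation with truncation and logarithmic designs appear in Li et al. (2023); see also Amortila et al. (2024). Skipping nodes whose action is decided is an idea of Xu et al. (2021). The last step of Algorithm 1 is Lepski's method, which Devroye et al. (2016) use in a similar way to remove a confidence parameter.

## B PROOFS OF THE LOWER BOUNDS

### B.1 A COMMON CONSTRUCTION

Put $H_0=\lfloor H/2\rfloor$ and $D=(H-H_0)/2\in[H/4,H/2]$. Episodes start in a *waiting state*. There are two absorbing states, $\oplus$ and $\ominus$. Certain other nodes at steps $2,\dots,H_0$ are *tests*.

- At test $j$, action $a$ leads to $\oplus$ with probability $q_j(a)$ and otherwise to $\ominus$. There is no other way into $\oplus$.
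- No transition enters test $j$ with probability greater than $p_j$, where $\sum_jp_j\le1/(4H)$.
- Under action $1$, the waiting state moves to each test $j$ of the next step with probability $p_j'\le p_j$. Otherwise it stays where it is.
- At a test, every action pays $1/2$. At any other node, action $1$ pays $1/2$ and the other actions pay $0$. The state $\oplus$ pays an additional $1/2$ at each step after $H_0$, for a total bonus of $D$.

Transitions that are never specified lead to $\ominus$.

**Lemma 5.** *In such an MDP, the following statements hold.*

1. *At test $j$, the gaps are $\Delta(j,a)=D(\max_{a'}q_j(a')-q_j(a))$.*
2. *Every other pair has $\bar\Delta\ge1/4$. Any pair with $\bar\Delta\ge1/4$ contributes at most $4/\varepsilon$ to $\Gamma(\varepsilon)$.*
3. *Every Markov policy satisfies*
$$\mathrm{Reg}(\pi)\ge\min\Big\{\frac1{16},\ \frac12\sum_jp_j'\sum_a\pi(a\mid j)\Delta(j,a)\Big\}.$$

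*Proof.* Part 1 holds because reaching $\oplus$ is worth $D$ more than reaching $\ominus$.

At an absorbing state, all actions other than $1$ have gap $1/2$. From any other node that is not a test, the expected bonus is at most $D\sum_jp_j\le1/8$. Always playing action $1$ earns at least $1/2$ per step, and any other action forfeits $1/2$ immediately. Hence the other actions have gap at least $3/8$. The inequality $W/(W\bar\Delta\vee\varepsilon)^2\le1/(\bar\Delta\varepsilon)$ completes part 2.

Let $\beta$ be the probability that $\pi$ ever plays an action other than $1$ in the waiting state. If $\beta\ge1/4$, the regret is at least $1/16$. Otherwise, at each step, $\pi$ is waiting and plays action $1$ with probability at least $1-\beta-\sum_jp_j\ge1/2$. It therefore reaches test $j$ with probability at least $p_j'/2$. ∎

We will also use the following consequence of $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$:

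$$\mathrm{kl}(\tfrac12-t,\tfrac12+t)\le22t^2\qquad(|t|\le1/4).\tag{4}$$

### B.2 PROOF OF THEOREM 3.1

**Shortcuts.** Let $\ell=\lfloor(S-3)/4\rfloor\ge S/10$ and $r=\lceil\log_A\ell\rceil\le H/4-3$. Take a tree with at most $A$ children per vertex and $\ell$ leaves, all at depth $r$. It needs only $\sum_{i=0}^r\lceil\ell/A^i\rceil\le2\ell+r\le3\ell$ vertices.

These vertices are states. At an internal vertex, each action moves deterministically to a child, and every child is used. In the waiting state, all actions other than $1$ lead to the root. Add $\ell$ further states $t_1,\dots,t_\ell$. At most $4\ell+3\le S$ states are used, and the rest are unreachable.

There are $\ell(H_0-r-2)\ge SH/40$ nodes $(t_k,h)$ with $r+3\le h\le H_0$. Choose $J$ of them as tests, and put

$$\tau=(8AJ)^{-2},\qquad p_j=\frac{\tau^{j-1}}{8H},\qquad p_j'=\frac{p_j}J .$$

If test $j$ is $(t_k,h)$, then every action at leaf $k$ at step $h-1$ leads to it with probability $p_j$, and otherwise to $\ominus$.

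Waiting for the right time and then descending the tree shows that

$$\tfrac34p_j\le W(j)\le p_j .$$

An episode visits a leaf at most once. Therefore, however the learner acts, the probabilities $w(j)$ of visiting the tests in an episode satisfy

$$\sum_j\frac{w(j)}{p_j}\le1+\sum_j\frac{p_j'}{p_j}=2.\tag{5}$$

The tests contribute at most $8/3$ to any $C_h$. Reachable tree nodes have $W\ge3/4$, so they contribute at most $4/3$. The three remaining states contribute at most $3$. Thus $C\le7$.

**The family.** Define $\alpha$ by $\varepsilon_1=p_1D\alpha/(8J)$. Then $\varepsilon_j=p_jD\alpha/(8J)$ for every $j$, and $\alpha\le256J\varepsilon_1\le1/(4A)$.

In $M_0$, every test has $q_j(a)=\frac12-(a-1)\alpha$. For $j\le J$ and $1\le i<A$, the MDP $M_{j,i}$ differs from $M_0$ only in having $q_j(i+1)=\frac12+i\alpha$.

The test gaps and the accuracies are proportional to $\alpha$, while the test reachabilities do not depend on $\alpha$. So the tests contribute to $\varepsilon_j^2\Gamma_M(\varepsilon_j)$ a positive amount independent of $\varepsilon_1$. This is the last claim of the theorem.

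**Complexity of $M_{j,i}$.** Put

$$G_j=\frac1{p_jD^2\alpha^2}=\frac{p_j}{64J^2\varepsilon_j^2}.$$

We bound four contributions to $\Gamma_{M_{j,i}}(\varepsilon_j)$.

- Test $j$ contributes at most $\frac43G_j\big(i^{-2}+\sum_{k\ge i}k^{-2}\big)\le4G_j/i$.
- Each test $j'<j$ contributes at most $\frac43(1+\pi^2/6)G_{j'}\le4G_{j'}$. Their total is at most $8\tau G_j\le G_j/A$.
- The tests $j'>j$ contribute at most $A\sum_{j'>j}p_{j'}/\varepsilon_j^2\le2A\tau p_j/\varepsilon_j^2=2G_j/A$.
- The other pairs contribute at most $4d/\varepsilon_j$. This is at most $G_j/A$, because $\varepsilon_1\le d^{-4}\le1/(2048\,dAHJ^2)$.

Hence

$$\Gamma_{M_{j,i}}(\varepsilon_j)\le8G_j/i.\tag{6}$$

**Change of measure.** Let $p_jb_{j,i}$ be the expected number of plays of action $i+1$ at test $j$ under $M_0$. By (5), $\sum_{j,i}b_{j,i}\le2B$. Since $\sum_{j,i}1/i\ge J\log A$, some $(j,i)$ satisfies $i\,b_{j,i}\le2B/(J\log A)$. Fix it.

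Let $\mathrm{KL}$ be the divergence from the law of the whole run under $M_0$ to its law under $M_{j,i}$. The chain rule, (4) and (6) give

$$\mathrm{KL}\le22i^2\alpha^2p_jb_{j,i}\le\frac{44\,iB}{D^2G_jJ\log A}\le\frac{5632\,B}{H^2\,\Gamma_{M_{j,i}}(\varepsilon_j)\,J\log A}.$$

Let $E=\{\hat\pi(1\mid j)\ge1/2\}$. By Lemma 5, the regret is at least $\min\{1/16,2\varepsilon_j\}>\varepsilon_j$ both on $E^{\mathsf c}$ under $M_0$ and on $E$ under $M_{j,i}$.

If $\mathbb P_{M_0}(E)\le1/2$, the theorem holds with $M=M_0$. Otherwise, data processing and the inequality $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ give $\mathbb P_{M_{j,i}}(E)\ge\frac14e^{-2\mathrm{KL}}$. The theorem then holds with $M=M_{j,i}$. ∎

### B.3 PROOF OF THEOREM 3.2

Use the construction of Section B.1 with $k$ further states and no tree. Each of these states is a test at each step $2,\dots,H_0$. There are $N=k(H_0-1)\ge kH/4$ tests. Put

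$$p_j=p_j'=p=\frac1{4HN},\qquad \alpha=\frac{32H\varepsilon}D\le128\varepsilon\le\frac14 .$$

Then $pND\alpha=8\varepsilon$. For each sign vector $s\in\{\pm1\}^N$, define an MDP by

$$q_j(1)=\tfrac12+s_j\alpha,\qquad q_j(2)=\tfrac12-s_j\alpha,\qquad q_j(a)=0\quad(a>2).$$

Only $k+3$ states are reachable, so $C\le k+3$. Apart from actions $1$ and $2$ at tests, all pairs have $\bar\Delta\ge1/4$. Since $kp\le H^{-2}$ and $\varepsilon\le d^{-4}$,

$$\Gamma_h(\varepsilon)\le\frac{2kp}{\varepsilon^2}+\frac{4SA}\varepsilon\le\frac3{H^2\varepsilon^2}.$$

Consider two sign vectors that differ only at $j$. By (4), the divergence between the corresponding runs is at most $22Bp\alpha^2$. This is at most $1/2$, because $p\le1/(kH^2)$ and $B\le10^{-6}kH^2/\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $Y_j$ be the probability that $\hat\pi$ assigns to suboptimal actions at test $j$. Its expectations under the two sign vectors therefore sum to at least $1/2$. Averaging over $s$ and $j$, we find an MDP on which $Y=\frac1N\sum_jY_j\in[0,1]$ has mean at least $1/4$. On that MDP, $\mathbb P(Y>1/8)\ge1/7$.

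Every suboptimal action at a test has gap at least $2D\alpha$. Lemma 5 gives $\mathrm{Reg}(\hat\pi)\ge\min\{1/16,\,8\varepsilon Y\}$, which exceeds $\varepsilon$ when $Y>1/8$. ∎

## C ANALYSIS OF REACHABILITY ESTIMATION

We use three elementary facts. First, if $\hat p$ is the mean of $N$ independent Bernoulli$(p)$ variables, then

$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{L/N}\big)\le2e^{-L}.\tag{7}$$

This follows from Chernoff's bound and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$.

Second, the triangle inequality in $\ell_2$ gives

$$\Big|\sqrt{w_P^\pi(x)}-\sqrt{w_{P'}^\pi(x)}\Big|\le\mathrm{dist}(P,P').\tag{8}$$

The same bound follows for reachabilities, for probes, and for mixtures of probes.

Third,

$$\mathrm{dist}(P,P')^2\le H\sum_xW_P(x)\,\big\|\sqrt{P_x}-\sqrt{P'_x}\big\|_2^2.\tag{9}$$

To prove (9), let model $h\in\{0,\dots,H\}$ use $P$ before step $h$ and $P'$ from step $h$ onward. Under $\pi$, the squared distance between models $h$ and $h+1$ equals $\sum_{x\text{ at step }h}w_P^\pi(x)\|\sqrt{P_x}-\sqrt{P'_x}\|_2^2$. Now apply the triangle and Cauchy–Schwarz inequalities.

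Facts (8) and (9) also hold for trajectories cut off at a given step. In that case, the sum in (9) runs over earlier steps only.

**Lemma 6.** *Put $L_j=\beta_j\ell_j/(16d^2)$. With probability at least $1-2d^2e^{-L_j}$, we have $\mathrm{dist}(P,\hat P^j)\le2^{-j}$.*

*Proof.* Omit the index $j$. At most $d$ kernels are estimated, and $S+1\le d$. Apply (7) to each count $N_x$, conditionally on $\pi_x$. Apply it also to each next-state frequency, conditionally on $N_x$. With the stated probability,

$$\sqrt{w^{\pi_x}(x)}\le\sqrt{N_x/\ell}+\sqrt\beta\quad\text{for all }x,$$

and $\|\sqrt{P_x}-\sqrt{\hat P_x}\|_2^2\le SL/N_x$ for all $x$ that are not dropped.

Let $P^\circ$ be the true model with all dropped pairs redirected to $\bot$. We show by induction on $h$ that $P^\circ$ and $\hat P$ are within distance $\sqrt\beta$ for trajectories cut off at step $h$. This is trivial for $h=0$.

Suppose that it holds up to $h$, and let $x$ be a pair at a step $\le h$. By (8), the choice of $\pi_x$, and (8) again,

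$$\sqrt{W_{P^\circ}(x)}\le\sqrt{\hat w^{\pi_x}(x)}+\sqrt\beta\le\sqrt{w_{P^\circ}^{\pi_x}(x)}+2\sqrt\beta\le\sqrt{N_x/\ell}+3\sqrt\beta .$$

The last step uses $w_{P^\circ}\le w_P$.

If $x$ is kept, this gives $W_{P^\circ}(x)\le16N_x/\ell$, so its term in (9) is at most $16SL/\ell$. If $x$ is dropped, the two kernels agree. The squared distance at step $h+1$ is therefore at most $16HdSL/\ell\le\beta$, which completes the induction.

The same display gives $W_{P^\circ}(x)\le16\beta$ for every dropped pair. By (9), $\mathrm{dist}(P^\circ,P)^2\le32Hd\beta\le16d^2\beta$. Thus $\mathrm{dist}(P,\hat P)\le5d\sqrt\beta=2^{-j}$. ∎

*Proof of Theorem 4.1.* The number of episodes is at most $d\sum_j\ell_j\le B/2$.

Take $j=\lceil\log_4(9/\zeta)\rceil$. The assumption on $B$ gives $L_j\ge\log(4d^2/\delta)$. Since $L_i\ge4^{j-i}L_j$ for $i\le j$, the conclusion of Lemma 6 holds for all $i\le j$ with probability at least $1-4d^2e^{-L_j}\ge1-\delta$.

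On this event, $j$ passes the test in step 2. The selected index is therefore at least $j$, and

$$\mathrm{dist}(P,\hat P)\le2^{-j}+2^{1-j}\le\sqrt\zeta .\qquad∎$$

## D ANALYSIS OF GAP ESTIMATION

We use the following form of convex concentration.

**Lemma 7** (Boucheron et al., 2013, Theorem 6.10). *Let $Y$ have independent coordinates in $[0,1]$. Let $F$ be convex and $1$-Lipschitz for the Euclidean norm. Then $\mathbb P(F(Y)>\mathbb EF(Y)+t)\le e^{-t^2/2}$ for all $t>0$.*

*Proof of Theorem 4.2.* Abbreviate $u=u_\theta$, $U=U(\mathcal A,\theta)$, $Q=Q^{\mathcal A}$ and $V=V^{\mathcal A}$. Let $r(x)$ and $\Phi_x$ be the true mean reward and endpoint law of a segment from $x$, so that $Q(x)=r(x)+\Phi_xV$.

By the Markov property, we may generate the segments from independent stacks of i.i.d. segments, one stack for each $x\in X$. A segment's reward plus the value of $V$ or $\tilde V$ at its endpoint always lies in $[0,H]$.

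In this proof, $\pi$ ranges over deterministic Markov policies that use only active actions. Let $p^\pi(y\mid x)$ be the probability of visiting $y$ when starting at $x$ and then following $\pi$, with $p^\pi(x\mid x)=1$. Concatenating policies gives

$$W(x)\,p^\pi(y\mid x)\le W(y),\qquad W(x)\,\Phi_x(z)\le W(z).\tag{10}$$

Put $\omega=64d\zeta$. Call a pair *heavy* if $W\ge\omega$, and *light* otherwise. By (8),

$$W/2\le\hat W\le2W\ \text{ on heavy pairs},\qquad \hat W\le2\omega\ \text{ on light pairs}.\tag{11}$$

Let $X^\bullet$ be the set of heavy pairs in $X$.

**Step 1: sample sizes.** For $x\in X^\bullet$, the uniform half of $\mu$ gives $\hat v^\mu(x)\ge W(x)/(4d)\ge16\zeta$.

The number $N(x)$ of segments from $x$ is Binomial$(n,v^\mu(x))$. By (7) and (8), except with probability $2de^{-L}$, every $x\in X^\bullet$ satisfies

$$\sqrt{N(x)/n}\ge\sqrt{\hat v^\mu(x)}-2\sqrt\zeta\ge\tfrac12\sqrt{\hat v^\mu(x)}.$$

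Hence $N(x)\ge n(x)$ on $X^\bullet$.

At the optimum $\lambda$, the derivative of the design objective toward any probe $\rho$ is nonpositive. Thus

$$\sum_{y\in X_+}u(y)\frac{\hat v^\rho(y)}{\hat v^\lambda(y)}\le\sum_{y\in X_+}u(y)\le2U.$$

Now use $v^\rho\le2\hat v^\rho+2\zeta$, $\hat v^\mu\ge\hat v^\lambda/2$, and $\hat v^\mu\ge16\zeta$ on $X^\bullet$. We obtain

$$\sum_{y\in X^\bullet}\frac{u(y)v^\rho(y)}{n(y)}\le\frac4n\Big(8U+\frac U4\Big)\le\frac{36U}n.\tag{12}$$

**Step 2: the first-order error.** For $y\in X^\bullet$, average the quantity "reward plus $V$ of the endpoint" over the first $n(y)$ entries of its stack. Let $\xi(y)$ be this average minus $Q(y)$.

Let $\mathcal F$ consist of the following functions on $X^\bullet$:

- $f=\sigma_\theta(x)\,p^\pi(\cdot\mid x)$, for all $x\in X^\bullet$ and all $\pi$;
- if $\theta=1$, also $f=w^\pi$ for all $\pi$.

We claim that for every $f\in\mathcal F$ there are a probe $\rho$ and a function $g\ge0$ such that

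$$f^2\le2\,u\,v^\rho g,\qquad g\le5,\qquad \sum_{y\in X^\bullet}g(y)\le5C_\Sigma .\tag{13}$$

For the first kind, let $\rho$ reach $x$ with probability $W(x)$, start recording at that step, and follow $\pi$ afterward. Then $v^\rho(y)\ge W(x)p^\pi(y\mid x)$. Take $g(y)=p^\pi(y\mid x)\,u(x)/u(y)$. The first inequality in (13) follows from $\hat W(x)\le2W(x)$.

Also, $u(x)/u(y)\le\max\{1,\hat W(x)/\hat W(y)\}\le1+4W(x)/W(y)$. Hence

$$g(y)\le p^\pi(y\mid x)+4v^\rho(y)/W(y).$$

This is at most $5$, and its sum is at most $H+4C_\Sigma\le5C_\Sigma$.

For the second kind, take $\rho=(\pi,1)$ and $g=w^\pi/W$, and use $u=\hat W\ge W/2$. This proves (13).

By (12), (13) and Cauchy–Schwarz, every $f\in\mathcal F$ satisfies

$$\sum_y\frac{f(y)^2}{n(y)}\le\frac{360U}n,\qquad \Big(\sum_y\frac{f(y)}{\sqrt{n(y)}}\Big)^2\le\frac{360UC_\Sigma}n.\tag{14}$$

Let $Z=\max_{f\in\mathcal F}\sum_yf(y)|\xi(y)|$, with $Z=0$ if $X^\bullet$ is empty. By Hoeffding's lemma, each $\sqrt{n(y)}\,\xi(y)$ is sub-Gaussian with variance proxy $H^2/4$. Therefore

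$$\mathbb E\max_y\sqrt{n(y)}\,|\xi(y)|\le H\sqrt{\log(2d)/2}\le H\sqrt{\log d}.$$

The second bound in (14) gives $\mathbb EZ\le H\sqrt{360UC_\Sigma\log d/n}$.

As a function of the averaged stack values, each divided by $H$, the variable $Z$ is convex. By the first bound in (14), its Lipschitz constant is at most $H\sqrt{360U/n}$. Lemma 7 shows that, except with probability $e^{-L}$,

$$Z\le H\sqrt{360U/n}\,\big(\sqrt{C_\Sigma\log d}+\sqrt{2L}\big)\le\eta/2.\tag{15}$$

**Step 3: the remainder.** Put $\psi(x)=\tilde Q(x)-r(x)-\Phi_x\tilde V$, so that $|\psi|\le H$. Then $\tilde Q$ solves the Bellman optimality equations for the true kernel $\Phi$ and the rewards $r+\psi$, and $\tilde\pi$ is optimal for those rewards. Consequently,

$$|\tilde Q(x)-Q(x)|\le\max_\pi\sum_{y\in X}p^\pi(y\mid x)|\psi(y)|,\qquad V_0^{\mathcal A}-V_0^{\tilde\pi}\le2\max_\pi\sum_{y\in X}w^\pi(y)|\psi(y)|.\tag{16}$$

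Wherever $W>0$, put $\chi=\sqrt{\omega/W}$. For $x\in X^\bullet$, we have $L/n(x)\le16d\zeta/W(x)\le\chi(x)^2\le1$.

Apply Hoeffding's inequality and (7) to the stacks. Except with probability $(2d+2d^2)e^{-L}$, all $x\in X^\bullet$ and all open nodes $z$ satisfy

$$|\xi(x)|\le H\chi(x),\qquad |\tilde\Phi_x(z)-\Phi_x(z)|\le2\chi(x)\sqrt{\Phi_x(z)}+\chi(x)^2,\tag{17}$$

provided the event of Step 1 holds. The failure probabilities so far total at most $5d^2e^{-L}$. Assume that none of these failures occurs.

For $x\in X^\bullet$,

$$\psi(x)=\xi(x)+(\tilde\Phi_x-\Phi_x)(\tilde V-V).\tag{18}$$

Using only $|\tilde V-V|\le H$, we get $|\psi(x)|\le4dH\chi(x)$ from (17). This also holds for reachable light pairs, where $\chi>1$.

By (10), $p^\pi(y\mid x)\chi(y)\le\chi(x)$. So (16) yields

$$|\tilde V(z)-V(z)|\le4d^2H\chi(z)$$

at every reachable open node.

Return to (18). Use this improved bound with the square-root term of (17), and use the bound $H$ with the other term. Since $\sqrt{\Phi_x(z)}\,\chi(z)\le\chi(x)$ by (10),

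$$|\psi(x)-\xi(x)|\le d(8d^2H+H)\chi(x)^2\le9d^3H\chi(x)^2.$$

Thus every reachable $y\in X$, heavy or light, satisfies

$$|\psi(y)|\le\mathbf 1\{y\in X^\bullet\}\,|\xi(y)|+9d^3H\omega/W(y).\tag{19}$$

**Step 4: conclusion.** Note that $18d^4H\omega\le\nu$, since $H\le d/2$. For heavy $x$, equations (10), (16) and (19) give

$$|\tilde Q(x)-Q(x)|\le\frac Z{\sigma_\theta(x)}+\frac\nu{2W(x)}.$$

Since $\sigma_{\theta'}\le\min\{\sigma_\theta\sqrt{\theta'/\theta},\ \hat W\}$, part 1 follows from (11) and (15). For light $x$, its left side is at most $2\omega H\le\nu$.

If $\theta=1$, equations (16) and (19) give $V_0^{\mathcal A}-V_0^{\tilde\pi}\le2Z+\nu\le\eta+\nu$. This is part 2. ∎

## E PROOF OF THEOREM 4.3 AND COROLLARY 2

Put $K=K_1+K_2$. Then $K=O(\Lambda)$, and $K_1,K_2\le d$. Model estimation uses at most $B/2$ episodes, and the phases use $Kn\le B/2$.

Fix $\varepsilon$ and $\delta$ satisfying (3), and set

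$$T=\Gamma(\varepsilon)+\frac1\varepsilon,\qquad \zeta=\frac\varepsilon{9600d^7},\qquad L=\log\frac{10d^2K}\delta .$$

Then $\nu=\varepsilon/(16d)$. For a sufficiently large constant in (3), Theorem 4.1 gives $\mathrm{dist}(P,\hat P)^2\le\zeta$ with probability at least $1-\delta/2$. Condition (3) also ensures that

$$n\ge L/\zeta,\qquad n\ge(32\cdot66)^2H^2T(L+C_\Sigma\log d).$$

Apply Theorem 4.2 to each phase, conditionally on the past. With total probability at least $1-\delta$, its conclusions hold in every phase, with

$$\eta\le\frac1{32}\sqrt{U(\mathcal A,\theta)/T}.\tag{20}$$

We work on this event. Call $\mathcal A$ *intact* if it contains an optimal action at every node. In that case, $Q^{\mathcal A}=Q^*$ on active pairs.

**Lemma 8.** *Consider a call to ESTIMATE$(\mathcal A,\theta)$ with $\mathcal A$ intact. Let $\gamma\ge\varepsilon$ and $\theta'\ge\theta$ satisfy $(\theta'/\theta)\,U(\mathcal A,\theta)\le4\gamma^2T$. Then the following statements hold.*

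1. *Every pair of $\theta'$-score at least $\gamma/2$ is suboptimal.*
2. *The non-greedy pairs in $X$ of $\theta'$-score below $\gamma/2$ have total weight $\sum u_{\theta'}(x)\le2\gamma^2T$.*

*Proof.* By Theorem 4.2 and (20), every $x\in X$ satisfies

$$\sigma_{\theta'}(x)\,|\tilde\Delta(x)-\Delta(x)|\le2\big(\eta\sqrt{\theta'/\theta}+\nu\big)\le\gamma/8+\varepsilon/16<\gamma/2 .$$

This proves part 1.

Let $x$ be a pair in part 2. Both $x$ and the greedy pair at its node satisfy $\sigma_{\theta'}\Delta\le\gamma$. They are distinct, so $\sigma_{\theta'}(x)\bar\Delta(x)\le\gamma$.

If $x$ is heavy, then (11) and $\gamma\ge\varepsilon$ give

$$u_{\theta'}(x)\le\min\Big\{2W(x),\ \frac{2\gamma^2}{W(x)\bar\Delta(x)^2}\Big\}\le\frac{2\gamma^2W(x)}{(W(x)\bar\Delta(x)\vee\varepsilon)^2}.$$

These terms sum to at most $2\gamma^2\Gamma(\varepsilon)$. The light pairs have total weight at most $2d\omega\le\varepsilon\le\gamma^2/\varepsilon$. ∎

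Below we use that $U(\mathcal A,\theta)$ is exactly the total weight $u_\theta$ of the non-greedy pairs in $X$. The algorithm never deletes a pair that is greedy in the current phase.

**Lemma 9.** *After the capped phases, $\mathcal A$ is intact and $U(\mathcal A,1)\le8\varepsilon_+^2T$.*

*Proof.* Put $\gamma=2\varepsilon_+$. We show by induction that $\mathcal A$ is intact and $U:=U(\mathcal A,\theta)\le2\gamma^2T$. Initially, $U\le d\theta=\varepsilon_+\le\varepsilon_+^2T$.

If $U=0$, a phase changes nothing. Otherwise put $\theta^*=4\gamma^2T\theta/U\ge\theta$. Part 2 of Lemma 8 gives

$$\frac{U(\mathcal A^{\theta^*},\theta^*)}{\theta^*}\le\frac{2\gamma^2T}{\theta^*}=\frac U{2\theta}.$$

The algorithm therefore selects some $\theta'\le\theta^*$. By part 1, it deletes only suboptimal pairs. The new weight is at most $\theta'U/(2\theta)\le2\gamma^2T$, which completes the induction.

The ratio $U/\theta$ starts below $d$ and is at least halved in every phase, so it ends below $1$. At that point, no open node has $\hat W\ge\theta$. Hence $U(\mathcal A,1)=U(\mathcal A,\theta)\le8\varepsilon_+^2T$. ∎

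*Proof of Theorem 4.3.* Let $m_k$ be the value of $U(\mathcal A,1)$ at the start of uncapped phase $k$. Then $m_{k+1}\le m_k/2$.

We first show that $m_{K_2}\le8\varepsilon^2T$. There are two cases.

- If $K_2-1=\lceil2\log_2(\varepsilon_+/\varepsilon_-)\rceil$, Lemma 9 gives $m_{K_2}\le8\varepsilon_-^2T$.
- If $K_2-1=SH\lceil\log_2A\rceil$, then $m_{K_2}=0$. Indeed, halving a positive weighted sum requires at least halving one of the positive integers $|\mathcal A(z)|-1$. This can happen at most $\lceil\log_2A\rceil$ times at each of the $SH$ nodes.

Let $k_0\le K_2$ be the first phase with $m_{k_0}\le8\varepsilon^2T$.

For $k<k_0$, apply Lemma 8 with $\theta'=\theta=1$ and $\gamma=\sqrt{m_k/(4T)}\ge\varepsilon$. The non-greedy pairs of score below $\gamma/2$ weigh at most $m_k/2$, so deletion stops before reaching them. Only suboptimal pairs are deleted. By induction, $\mathcal A$ is still intact at the start of phase $k_0$.

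Each phase $k\ge k_0$ retains its greedy policy. By Theorem 4.2 and (20), this policy is within $\frac1{32}\sqrt{m_k/T}+\nu$ of the restricted optimum at the start of the phase. The output is the last greedy policy, so telescoping gives

$$\mathrm{Reg}(\hat\pi)\le\frac{\sqrt8\,\varepsilon}{32}\sum_{i\ge0}2^{-i/2}+K_2\nu\le\frac\varepsilon3+\frac\varepsilon{16}<\varepsilon .\qquad∎$$

*Proof of Corollary 2.* For the upper bounds, solve (3) for $\log(1/\delta)$ and let $B\to\infty$. This gives (2) with $b(\varepsilon)=d^c\varepsilon^{-1}\log^2(d/\varepsilon)$. The default interval gives $\kappa=cSH\log A$, and the interval $\{\varepsilon\}$ gives $\kappa=c\log d$.

For the lower bound in part 1, suppose that an algorithm that is not told $\varepsilon$ satisfies (2). Apply Theorem 3.1 with $J=\lfloor SH/40\rfloor$. The family is finite and does not depend on $B$, so a single choice of $(M,j)$ satisfies its conclusion for infinitely many $B$. Comparing with (2) gives

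$$\kappa+\frac{b(\varepsilon_j)}{H^2\Gamma_M(\varepsilon_j)}\ge\frac{J\log A}c .$$

Let $\varepsilon_1\to0$. Then $\varepsilon_j^2b(\varepsilon_j)\to0$, while $\varepsilon_j^2\Gamma_M(\varepsilon_j)$ stays bounded away from zero. Hence $\kappa\ge J\log A/c=\Omega(SH\log A)$.

For the lower bound in part 2, repeat the argument with $J=1$. The family then involves a single accuracy, which the algorithm may know. ∎
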